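\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem*{conV}{Condition V}
\newtheorem*{conS}{Condition S}
\newcommand{\T}{\mathbb{T}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\dm}{d_{\mathbb{M}}}
\newcommand{\mx}{\mathbf{x}}
\newcommand{\mz}{\mathbf{z}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\mv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bp}{\mathbf{p}}
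\newcommand{\bn}{\mathbf{n}}
\newcommand{\bt}{\bm{\theta}}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{Fr\'echet regression along arbitrary sequences of toroidal predictors:
forecasting costs one dimension in the worst Hadamard space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the minimax rate of Fr\'echet regression when the predictors form an arbitrary nonrandom sequence on the torus $\T^d$, the responses are independent and lie in a Hadamard space, and the estimate at time $t$ may use the responses up to time $t+\tau$. We assume a variance bound and second-order smoothness, and take the worst case over sequences and Hadamard spaces. The average squared error of $n$ one-step forecasts is then of exact order $n^{-4/(d+5)}$, whereas it is $O(n^{-4/(d+4)}\log n)$ for Hilbert responses. For $1\le\tau\le n$ the order is $\min\{n^{-4/(d+5)},(n\tau)^{-2/(d+4)}\}$, and we also find it for every forecast horizon. One estimator, with nonnegative weights and no tuning parameter, attains all these worst-case rates without design or entropy conditions. The lower bounds apply to every estimator and use response spaces that depend on $n$. They hold already for linear regression with bounded noise inside an unknown flat, and they also hold on smooth homogeneous manifolds.
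\end{abstract}

\section{Introduction}

Covariance matrices, phylogenetic trees, networks and distributions are often recorded one after another and must be analyzed as they arrive. With their usual metrics, many spaces of such objects are Hadamard spaces, that is, complete geodesic spaces of nonpositive curvature. One can always interpolate in a Hadamard space. Extrapolation is more delicate, because geodesics may branch or diverge very quickly. This paper measures the statistical cost of that difference.

We consider periodic predictors, which lie on the $d$-dimensional torus $\T^d$. \citet{IJa} developed local constant and local linear Fr\'echet regression for such predictors. Under a random design with a smooth positive density, and with quadratic growth and suitable entropy conditions, both estimators have squared error of order $n^{-4/(d+4)}$. The authors explain this agreement by the fact that a torus has no boundary. In their application, however, the predictors are the hour of the day and the day of the year, and past data are used to predict future data. Such predictors arrive in a fixed order, and the part of the torus seen so far can have a boundary at every moment. For scalar responses a local linear fit corrects for a boundary. We ask whether any method can do so for curved responses, and how long one must wait for more data if none can.

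Fr\'echet regression was introduced by \citet{PM}. \citet{S22} obtained finite-sample bounds for an equispaced design under entropy conditions, and \citet{IJb} treated Riemannian predictors. Two recent papers dispense with entropy conditions. \citet{S26} studies local constant regression under smoothness of order at most one and a local design condition. \citet{IK} obtain the second-order rate at an interior point where the design density is positive and continuously differentiable. Their matching lower bound comes from an embedded real line, so it cannot detect a cost of curvature. For arbitrary sequences, \citet{RS} developed the minimax theory of regression with real responses, and \citet{Paris} extended exponentially weighted forecasting to Hadamard spaces. We know of no earlier second-order minimax theory for sequential regression in these spaces.

We give such a theory for independent responses, under a variance bound and a second-order smoothness condition. Let the estimate at time $t$ use the responses up to time $t+\tau$. In the worst case over nonrandom predictor sequences and Hadamard spaces, the minimax average squared error is of order
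\begin{align}\label{rate}
r_n(\tau):=\begin{cases}
n^{-4/(d+5)}+(|\tau|/n)^{\min\{1,\,4/(d+1)\}}, & -n\le\tau\le0,\\[2pt]
\min\{n^{-4/(d+5)},\ (n\tau)^{-2/(d+4)}\}, & 1\le\tau\le n.
\end{cases}
\end{align}
Thus one-step forecasting and filtering behave as if the torus had dimension $d+1$. Waiting brings no gain in order until $\tau$ exceeds $n^{(d+3)/(d+5)}$. After that, the effective sample size is the geometric mean $\sqrt{n\tau}$, and the classical rate of \citet{Stone} returns only when $\tau$ is proportional to $n$. For Hilbert responses the classical rate holds up to a logarithm for every $\tau\ge-1$. The slowest sequence for one-step forecasting is, up to constants, a calendar in its first year.

The upper bound rests on a count of how often a sequence on the torus can leave the convex hull of its past. The count concerns the convexified packing numbers of \citet{AMST} and plays the role of the eluder dimension of \citet{RVR}. Its proof adapts the idea of moving along outer normals from \citet{Dudley} and \citet{BI}. The lower bound uses a Hadamard space made of many Euclidean spaces that branch along non-orthogonal hyperplanes. We obtain it as a limit of homogeneous manifolds of the kind studied by \citet{Heintze} and \citet{AW}. Diverging geodesics were used for lower bounds in optimization by \citet{HM}.

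Section~\ref{sec2} describes the problem and the estimator. Section~\ref{sec3} states the conditions and the main results. The proofs are collected in the Supplementary Material.

\section{Problem setting and estimator}\label{sec2}

\subsection{Problem setting}

We regard $\T^d$ as the set of $\mx=(\mx_1^\top,\dots,\mx_d^\top)^\top\in\R^{2d}$ whose blocks $\mx_\ell\in\R^2$ are unit vectors. Let $(\M,\dm)$ be a separable Hadamard space. This means that $\M$ is complete and that any $y_0,y_1\in\M$ have a midpoint $y_{1/2}$ with
\begin{align}\label{CN}
\dm^2(y,y_{1/2})\le\tfrac12\dm^2(y,y_0)+\tfrac12\dm^2(y,y_1)-\tfrac14\dm^2(y_0,y_1),\quad y\in\M.
\end{align}
A \emph{flat} is a subset of $\M$ that is isometric to a Euclidean or Hilbert space.

\begin{example}
Closed convex subsets of separable Hilbert spaces are Hadamard spaces. They include the Wasserstein space on an interval and the space of graph Laplacians considered by \citet{IJa}.
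\end{example}

\begin{example}
Curved examples are positive definite matrices with the affine-invariant metric, complete separable metric trees, and the tree space of \citet{BHV}. A Hadamard manifold is a complete simply connected Riemannian manifold of nonpositive sectional curvature, and it is a Hadamard space.
\end{example}

We use three standard facts from Sections 2 and 4 of \citet{Sturm}. First, $s\mapsto\dm^2(\gamma(s),y)-s^2$ is convex for each unit-speed geodesic $\gamma$. Second, for all $w,w',y,y'\in\M$,
\begin{align}\label{quad}
\dm^2(w,y)-\dm^2(w,y')-\dm^2(w',y)+\dm^2(w',y')\le2\,\dm(w,w')\,\dm(y,y').
\end{align}
Third, each probability measure $P$ with a finite second moment has a unique Fr\'echet mean $m$, and
\begin{align}\label{var}
\int\big(\dm^2(w,y)-\dm^2(w,m)\big)\,P(\mathrm dw)\ge\dm^2(y,m),\quad y\in\M.
\end{align}

A \emph{model} is a family $(P_\mx)_{\mx\in\T^d}$ of such measures. We put
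\[
M_\oplus(\mx,y):=\int\dm^2(w,y)\,P_\mx(\mathrm dw),\qquad m_\oplus(\mx):=\argmin_{y\in\M}M_\oplus(\mx,y).
\]
The predictors $\mX^{(0)},\dots,\mX^{(n)}\in\T^d$ are arbitrary and nonrandom. The responses $Y^{(i)}\sim P_{\mX^{(i)}}$ are independent. Fix an integer $\tau$ with $|\tau|\le n$. At time $t\in\{1,\dots,n\}$, the available responses are those indexed by
\[
I_t:=\{0\}\cup\{i:1\le i\le n,\ i\le t+\tau\}.
\]
The cases $\tau<0$, $\tau=0$ and $\tau>0$ are forecasting, filtering and fixed-lag smoothing. The observation with index $0$ ensures that $I_t$ is never empty. A \emph{procedure} $\tilde m=(\tilde m_t)$ consists of measurable $\M$-valued functions $\tilde m_t$ of $(Y^{(i)})_{i\in I_t}$. It may depend on $\M$ and on the whole predictor sequence. Its risk is
\[
R_n(\tilde m):=\frac1n\sum_{t=1}^n\E\big[\dm^2\big(\tilde m_t,m_\oplus(\mX^{(t)})\big)\big].
\]

\subsection{Simplex ridge estimator}

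Let $\Delta_t$ be the set of probability vectors $\bw=(w_i)_{i\in I_t}$, and define
\begin{align}\label{weights}
\rho_t:=\min_{\bw\in\Delta_t}\Big\{\Big\|\sum_{i\in I_t}w_i\mX^{(i)}-\mX^{(t)}\Big\|^2+\|\bw\|^2\Big\},
\end{align}
where $\|\cdot\|$ is the Euclidean norm. With the unique minimizer $\hat\bw$ of \eqref{weights}, our estimator is
\[
\hat m_t:=\argmin_{y\in\M}\sum_{i\in I_t}\hat w_i\,\dm^2(Y^{(i)},y).
\]
Both minimization problems are convex, the second in the geodesic sense.

No kernel appears in \eqref{weights}, yet the weights are local. To see why, let $\bm\Phi_\mx(\bt)$ be the point obtained by rotating each $\mx_\ell$ through the angle $\theta_\ell\in[-\pi,\pi)$, and let $\mathbf R$ be the rotation of $\R^2$ by $\pi/2$. For $\mz=\bm\Phi_\mx(\bt)$, the tangent-normal decomposition used by \citet{IJa} reads
\begin{align}\label{tn}
\mz_\ell-\mx_\ell=(\sin\theta_\ell)\,\mathbf R\mx_\ell-(1-\cos\theta_\ell)\,\mx_\ell .
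\end{align}
Hence the tangential part of the residual in \eqref{weights} measures the imbalance of the weights around $\mX^{(t)}$. Since the weights are nonnegative, the normal part measures their spread.

\begin{remark}
Balancing weights on the simplex are familiar from synthetic control \citep{ADH} and from the stable weights of \citet{Zub}. \citet{HWY} used nonnegative weights to reproduce the bias of local linear smoothing under a regular design.
\end{remark}

\section{Minimax theory}\label{sec3}

Throughout, $C_d$ and $c_d$ are positive constants that depend only on $d$ and may change from line to line.

\subsection{Conditions}

Fix $L>0$. We impose two conditions on the model and none on the predictors.

\begin{conV}
For every $\mx\in\T^d$, independent $Y,Y'\sim P_\mx$ satisfy $\frac12\E[\dm^2(Y,Y')]\le L^2$.
\end{conV}

\begin{conS}
For every $\mx\in\T^d$ and $y\in\M$, there is $\mv\in\R^{2d}$ with $\|\mv\|\le L$ such that, with $m=m_\oplus(\mx)$,
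\[
M_\oplus(\mz,y)-M_\oplus(\mz,m)\ge\dm^2(y,m)+2\,\dm(y,m)\,\mv^\top(\mz-\mx),\quad\mz\in\T^d.
\]
\end{conS}

At $\mz=\mx$, the condition S is just \eqref{var}. By \eqref{tn}, it asks that \eqref{var} persist at other points up to a linear term and a second-order error. Call a function $g$ on $\T^d$, with values in a Hilbert space, \emph{$b$-smooth} if for every $\mx$ there is a linear map $\beta_\mx$ of norm at most $b$ such that
\[
\|g(\bm\Phi_\mx(\bt))-g(\mx)-\beta_\mx\bt\|\le\tfrac b2\|\bt\|^2,\quad\bt\in[-\pi,\pi)^d .
\]
This holds when the first two derivatives of $g$ in the angles are bounded by $b$.

\begin{proposition}\label{prop}\leavevmode
\begin{itemize}
\item[(i)] Suppose that $\M$ is bounded, that $P_\mx(\mathrm dw)=g_w(\mx)\,\mu(\mathrm dw)$ for a probability measure $\mu$, and that every $g_w$ is $b$-smooth. Then the condition S holds with $L=9\sqrt d\,b\,\mathrm{diam}(\M)$.
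\item[(ii)] Suppose that all $P_\mx$ are supported on one flat, and let $\bar m(\mx)$ be the ordinary mean of $P_\mx$ in that flat. Then $m_\oplus=\bar m$. If $\bar m$ is $b$-smooth, the condition S holds with $L=9\sqrt d\,b$. If $\bar m$ is the restriction of an $L$-Lipschitz affine map on $\R^{2d}$, it holds with $L$.
\end{itemize}
\end{proposition}

By part (i), in bounded Hadamard spaces the condition S is implied by the density smoothness assumed in Condition D5 of \citet{IJa}. By part (ii), it covers ordinary twice differentiable regression. It is a one-sided analogue, on the whole torus, of Condition S1 of \citet{IK}.

\subsection{Rate of convergence}

\begin{theorem}\label{upper}
Let $\M$ be a separable Hadamard space and assume the conditions V and S. For every $n\ge1$, every $|\tau|\le n$ and every predictor sequence,
\[
\E\big[\dm^2\big(\hat m_t,m_\oplus(\mX^{(t)})\big)\big]\le\tfrac43L^2\rho_t\quad(1\le t\le n)
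\qquad\text{and}\qquad
R_n(\hat m)\le C_dL^2\,r_n(\tau).
\]
\end{theorem}

The first bound can be computed from the predictors once $L$ is given, so it shows when a particular sequence is easier than the worst case. The estimator does not use $L$. For one-step forecasting, the rate $n^{-4/(d+5)}$ equals the first-order rate $n^{-2/(d+2)}$ when $d=1$ and is faster when $d\ge2$. For comparison, the next result shows that signed weights do better in a linear space. It uses the forecaster of \citet{Vovk} and \citet{AzW} on the cells of a partition.

\begin{theorem}\label{hilbert}
Let $\M$ be a separable Hilbert space and let $n\ge2$. For every $\tau\ge-1$ and every predictor sequence, there is a procedure such that $R_n(\tilde m)\le C_dL^2n^{-4/(d+4)}\log n$ for all models satisfying the conditions V and S.
\end{theorem}

\subsection{Lower bounds}

Our main result is that no procedure improves on Theorem~\ref{upper} in general.

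\begin{theorem}\label{lower}
For every $n\ge1$ and $|\tau|\le n$, there are a predictor sequence, a Hadamard space $\M$ and a finite family $\mathcal P$ of models satisfying the conditions V and S such that
\[
\inf_{\tilde m}\,\max_{\mathcal P}\,R_n(\tilde m)\ge c_dL^2\,r_n(\tau).
\]
The space and the family can be chosen in either of the following ways.
\begin{itemize}
\item[(i)] $\M$ is a compact ball of radius $3\sqrt d\,L$ in a larger Hadamard space. Under each model, all responses lie in one flat of the larger space, and $m_\oplus$ is an affine function of $\mx\in\R^{2d}$ in that flat.
\item[(ii)] $\M$ is a homogeneous Hadamard manifold, and the responses are bounded.
\end{itemize}
\end{theorem}

Theorems~\ref{upper} and~\ref{lower} prove that \eqref{rate} is the minimax rate. Together with Theorem~\ref{hilbert}, they separate Hadamard responses from Hilbert responses by a power of $n$ whenever $-1\le\tau\le n^{1-\epsilon}$ for a fixed $\epsilon>0$. For hour and day as predictors, so that $d=2$, the one-step exponents are $4/7$ and $2/3$.

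In part (i), the data follow an ordinary linear model in the sines and cosines of the angles. The only difficulty is that the flat is unknown. The lower bound therefore holds under any notion of smoothness that admits these models. Part (ii) shows that singular points of the response space are not the cause.

The hard sequence is explicit. Suppose that $n=N^{d+5}$ and $-1\le\tau\le N^{d+3}/2$. Then the first angle advances through $N^2$ equally spaced ``days'' of an arc. On each day, the other angles run through a grid of $N^{d-1}$ ``hours'', each observed $N^4$ times.

The space in Theorem~\ref{lower} depends on $n$ and $\tau$. At an arbitrarily small cost, one totally bounded space serves for all of them.

\begin{corollary}\label{cor}
Let $a_n\in(0,1]$ tend to zero. There is a compact Hadamard space on which, for every $n\ge1$ and $|\tau|\le n$, the lower bound of Theorem~\ref{lower} holds with $c_da_n$ in place of $c_d$.
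\end{corollary}

\begin{remark}
These are worst-case statements. We prove no such lower bound for a prescribed space, such as positive definite matrices of a fixed size, or under the stronger assumption of Proposition~\ref{prop}-(i). In Theorem~\ref{lower}-(ii), the dimension and the curvature are not bounded uniformly in $n$. Theorem~\ref{upper} does not cover dependent responses or predictors chosen in reaction to past responses.
\end{remark}

\newpage
\appendix
\centerline{\bf\Large Supplementary Material}
\bigskip

Appendix~\ref{appA} proves Proposition~\ref{prop} and the upper bounds. Appendix~\ref{appB} proves the lower bounds.

\section{Proofs of Proposition~\ref{prop} and Theorems~\ref{upper} and~\ref{hilbert}}\label{appA}

\subsection{Proof of Proposition~\ref{prop}}

\begin{lemma}\label{support}
Let $g:\T^d\to\R$ be $b$-smooth. For each $\mx$, there is $\mv$ with $\|\mv\|\le9\sqrt d\,b$ such that $g(\mz)-g(\mx)\ge\mv^\top(\mz-\mx)$ for all $\mz\in\T^d$.
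\end{lemma}

\begin{proof}
On $[-\pi,\pi]$ we have $|\theta-\sin\theta|\le\theta^2\le\frac{\pi^2}2(1-\cos\theta)$. Write $\mz=\bm\Phi_\mx(\bt)$ and $\beta_\mx=(\beta_1,\dots,\beta_d)$. Then
\[
g(\mz)-g(\mx)\ge\sum_\ell\beta_\ell\sin\theta_\ell-\tfrac32b\|\bt\|^2\ge\sum_\ell\beta_\ell\sin\theta_\ell-8b\sum_\ell(1-\cos\theta_\ell).
\]
By \eqref{tn}, we may take $\mv_\ell=\beta_\ell\mathbf R\mx_\ell+8b\,\mx_\ell$.
\end{proof}

For part (i), put $m=m_\oplus(\mx)$. Since $|\dm^2(w,y)-\dm^2(w,m)|\le2\,\mathrm{diam}(\M)\,\dm(y,m)$, integration over $w$ shows that $M_\oplus(\cdot,y)-M_\oplus(\cdot,m)$ is $2b\,\mathrm{diam}(\M)\,\dm(y,m)$-smooth. Its value at $\mx$ is at least $\dm^2(y,m)$ by \eqref{var}. Lemma~\ref{support} gives the claim.

For part (ii), fix $y\in\M$ and put $m=\bar m(\mx)$. On the flat, the function $G(w):=\dm^2(w,y)-\|w-m\|^2$ is convex, because straight lines are geodesics of $\M$. It is $2\dm(y,m)$-Lipschitz by \eqref{quad}. Hence it has a subgradient $\zeta$ at $m$ with $\|\zeta\|\le2\dm(y,m)$. Integrating $G(w)\ge G(m)+\langle\zeta,w-m\rangle$ against $P_\mz$, we get
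\[
M_\oplus(\mz,y)-M_\oplus(\mz,m)\ge\dm^2(y,m)+\langle\zeta,\bar m(\mz)-\bar m(\mx)\rangle .
\]
The choice $\mz=\mx$ shows that $m=m_\oplus(\mx)$. The affine case is now immediate, and the smooth case follows from Lemma~\ref{support} applied to $\langle\zeta,\bar m(\cdot)\rangle$. \qed

\subsection{Lemmas for proof of Theorem~\ref{upper}}

At a fixed time $t$, we write $\br:=\sum_{i\in I_t}\hat w_i(\mX^{(i)}-\mX^{(t)})$, so that $\rho_t=\|\br\|^2+\|\hat\bw\|^2$. The first lemma uses the replace-one stability argument of \citet{BE}, which was applied to Fr\'echet means by \citet{Esc}, \citet{BS}, \citet{S26} and \citet{IK}.

\begin{lemma}\label{risk}
Under the conditions V and S, $\E[\dm^2(\hat m_t,m_\oplus(\mX^{(t)}))]\le\frac43L^2\rho_t$.
\end{lemma}

\begin{proof}
Write $m=m_\oplus(\mX^{(t)})$ and $\hat m=\hat m_t$, and put
\[
\hat F(y):=\sum_{i\in I_t}\hat w_i\dm^2(Y^{(i)},y),\qquad\bar F(y):=\sum_{i\in I_t}\hat w_iM_\oplus(\mX^{(i)},y).
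\]
Let $\hat m^i$ be the estimator after $Y^{(i)}$ is replaced by an independent copy $\tilde Y^{(i)}$, and let
\[
Z_i:=\dm^2(Y^{(i)},\hat m^i)-\dm^2(Y^{(i)},\hat m)+\dm^2(\tilde Y^{(i)},\hat m)-\dm^2(\tilde Y^{(i)},\hat m^i).
\]
Adding \eqref{var} for the two weighted samples and then using \eqref{quad}, we get
\[
2\dm^2(\hat m,\hat m^i)\le\hat w_iZ_i,\qquad Z_i\le2\,\dm(Y^{(i)},\tilde Y^{(i)})\,\dm(\hat m,\hat m^i).
\]
Thus $Z_i\le2\hat w_i\dm^2(Y^{(i)},\tilde Y^{(i)})$. Since $Y^{(i)}$ and $\tilde Y^{(i)}$ are exchangeable,
\begin{align}\label{stab}
\E[\bar F(\hat m)-\hat F(\hat m)]=\tfrac12\sum_i\hat w_i\E[Z_i]\le2L^2\|\hat\bw\|^2 .
\end{align}
By \eqref{var}, $\hat F(m)-\hat F(\hat m)\ge\dm^2(\hat m,m)$. Averaging the condition S over $\mz=\mX^{(i)}$ with the nonnegative weights $\hat w_i$ gives
\[
\bar F(\hat m)-\bar F(m)\ge\dm^2(\hat m,m)-2L\|\br\|\,\dm(\hat m,m).
\]
Add the last two inequalities and take expectations. Since $\E[\hat F(m)]=\bar F(m)$, \eqref{stab} shows that the finite quantity $R:=\E[\dm^2(\hat m,m)]$ satisfies
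\[
R\le L\|\br\|\sqrt R+L^2\|\hat\bw\|^2\le R/4+L^2\rho_t.\qedhere
\]
\end{proof}

Put $\delta_t:=\sqrt{\rho_t}/2$. Taking a vertex of $\Delta_t$ in \eqref{weights} shows that $0<\delta_t\le2\sqrt d$.

\begin{lemma}\label{dual}
For each $t$, there is $\bu_t\in\R^{2d}$ with $\|\bu_t\|\le1$ such that at most $\delta_t^{-2}$ indices $i\in I_t$ satisfy $\bu_t^\top(\mX^{(t)}-\mX^{(i)})<\delta_t$.
\end{lemma}

\begin{proof}
By the optimality conditions for \eqref{weights}, there is a number $a$ such that $\br^\top(\mX^{(i)}-\mX^{(t)})+\hat w_i\ge a$ for all $i\in I_t$, with equality when $\hat w_i>0$. Multiplying by $\hat w_i$ and summing gives $a=\rho_t$. Take $\bu_t:=-\br/\sqrt{\rho_t}$. Then
\[
\hat w_i/\sqrt{\rho_t}=\max\{0,\ 2\delta_t-\bu_t^\top(\mX^{(t)}-\mX^{(i)})\}.
\]
The squares of these numbers sum to at most one, and each index in question contributes more than $\delta_t^2$.
\end{proof}

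\begin{lemma}\label{color}
Let $H:=\max\{1,-\tau\}$ and $\delta>0$. The set $\{t:\delta_t\ge\delta\}$ can be split into at most $2(\delta^{-2}+H)$ classes such that, for distinct $i,t$ in the same class,
\[
\bu_t^\top(\mX^{(t)}-\mX^{(i)})\ge\delta_t\quad\text{whenever }i<t\text{ or }i\in I_t.
\]
\end{lemma}

\begin{proof}
Within this set, draw an arrow from $t$ to $i\ne t$ if $t-H<i<t$, or if $i$ is one of the indices counted in Lemma~\ref{dual}. Each out-degree is at most $D:=\delta^{-2}+H-1$. Every subgraph of the underlying graph therefore has a vertex of degree at most $2D$, so the graph has a proper coloring with at most $2D+1$ colors. If $i<t$ have the same color, then $i\le t-H$ and hence $i\in I_t$.
\end{proof}

The next lemma produces both the extra dimension and the geometric mean in \eqref{rate}.

\begin{lemma}\label{geom}
Let $\mx^1,\dots,\mx^K\in\T^d$, $\|\bu^j\|\le1$ and $0<\epsilon_j\le2\sqrt d$. Suppose that
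\begin{align}\label{exposed}
(\bu^j)^\top(\mx^j-\mx^i)\ge\epsilon_j
\end{align}
whenever $i<j$.
\begin{itemize}
\item[(i)] It holds that $\sum_j\epsilon_j^{(d+1)/2}\le C_d$.
\item[(ii)] Suppose also that all $\epsilon_j$ equal $\epsilon$, and that the indices are split into $B$ batches such that \eqref{exposed} holds for all distinct $i,j$ in the same batch. Then $K\le C_d\sqrt B\,\epsilon^{-d/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\bt^j\in[-\pi,\pi)^d$ be the angles of $\mx^j$. As a function of the angles, $\mx\mapsto(\bu^j)^\top\mx$ has gradient and Hessian of norm at most one. Let $\mv^j\in\R^d$ be its gradient at $\bt^j$. For a pair satisfying \eqref{exposed}, Taylor's theorem gives
\[
(\mv^j)^\top\bm\Delta\ge\epsilon_j-\tfrac12\|\bm\Delta\|^2,\qquad\bm\Delta:=\bt^j-\bt^i .
\]
Define $a_j:=\|\mv^j\|+\sqrt{\epsilon_j}$ and the tube
\[
T_j:=\{\bt^j+s\mv^j+\bm\zeta:\ \tfrac14\le s\le\tfrac12,\ \|\bm\zeta\|\le\tfrac14\sqrt{\epsilon_j}\}.
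\]
All tubes lie in a cube $\Omega\subset\R^d$ that depends only on $d$, and
\begin{align}\label{vol}
\mathrm{vol}(T_j)\ge c_d\,a_j\,\epsilon_j^{(d-1)/2}.
\end{align}
Each $\bp=\bt^j+s\mv^j+\bm\zeta\in T_j$ satisfies $\|\bp-\bt^j\|\le a_j$ and
\begin{align}\label{near}
\begin{split}
\|\bp-\bt^i\|^2-\|\bp-\bt^j\|^2&\ge(1-s)\|\bm\Delta\|^2+2s\epsilon_j-2\|\bm\zeta\|\|\bm\Delta\|\\
&\ge\tfrac12\epsilon_j-2\|\bm\zeta\|^2\ge\tfrac38\epsilon_j .
\end{split}
\end{align}

Fix $r>0$. Put $D_j(\bp):=\min\{2r,\min_{i\le j}\|\bp-\bt^i\|\}$, with $D_0:=2r$. These functions are nonnegative and decrease with $j$. Suppose that $a_j\le r$ and $\bp\in T_j$, and write $h=\|\bp-\bt^j\|$. Since $h^2+3\epsilon_j/8\le4a_j^2\le4r^2$, \eqref{near} gives
\[
D_{j-1}(\bp)-D_j(\bp)\ge\sqrt{h^2+3\epsilon_j/8}-h\ge\frac{\epsilon_j}{8a_j}.
\]
By \eqref{vol}, the integral of $D_j$ over $\Omega$ drops by at least $c_d\epsilon_j^{(d+1)/2}$ at such a step. Hence
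\begin{align}\label{pot}
\sum_{j:\,a_j\le r}\epsilon_j^{(d+1)/2}\le C_d\,r .
\end{align}
Since $a_j\le C_d$ for every $j$, this proves (i).

In case (ii), \eqref{near} shows that tubes from the same batch are disjoint. By \eqref{vol}, at most $C_dB\epsilon^{-(d-1)/2}/r$ indices have $a_j>r$. By \eqref{pot}, at most $C_dr\epsilon^{-(d+1)/2}$ indices have $a_j\le r$. The choice $r=\sqrt{B\epsilon}$ proves (ii).
\end{proof}

\subsection{Proof of Theorem~\ref{upper}}

By Lemma~\ref{risk}, it suffices to show that $n^{-1}\sum_t\delta_t^2\le C_dr_n(\tau)$. Let $G(\delta):=\#\{t:\delta_t\ge\delta\}$. Applying Lemma~\ref{geom}-(i) to each class in Lemma~\ref{color}, we get
\begin{align}\label{count}
\delta^{(d+1)/2}G(\delta)\le\sum_{t:\,\delta_t\ge\delta}\delta_t^{(d+1)/2}\le C_d(\delta^{-2}+H).
\end{align}
For $\delta\le H^{-1/2}$, the right side is at most $C_d\delta^{-2}$. Hence, for any $\epsilon>0$,
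\[
\frac1n\sum_t\min\{\delta_t^2,H^{-1}\}=\frac1n\int_0^{H^{-1/2}}2\delta\,G(\delta)\,\mathrm d\delta\le\epsilon^2+\frac{C_d}n\,\epsilon^{-(d+1)/2}.
\]
With $\epsilon=n^{-2/(d+5)}$, this is at most $C_dn^{-4/(d+5)}$. Next, take $\delta=H^{-1/2}$ in \eqref{count}. Using $\delta_t\le2\sqrt d$ when $d\le3$ and H\"older's inequality when $d>3$, we get
\[
\frac1n\sum_{t:\,\delta_t^2\ge1/H}\delta_t^2\le C_d(H/n)^{\min\{1,\,4/(d+1)\}}.
\]
This settles the case $\tau<0$. For $\tau\ge0$ we have $H=1$, and the two bounds add up to at most $C_dn^{-4/(d+5)}$.

Finally, let $\tau\ge1$. Split $\{1,\dots,n\}$ into $B\le2n/\tau$ batches of at most $\tau$ consecutive times. Each $I_t$ contains the batch of $t$. Lemma~\ref{color} and Lemma~\ref{geom}-(ii), together with $G(\delta)=0$ for $\delta>2\sqrt d$, give
\[
G(\delta)\le C_d\,\delta^{-2}\sqrt{n/\tau}\,\delta^{-d/2}.
\]
Integrating as before, we get $n^{-1}\sum_t\delta_t^2\le\epsilon^2+C_d(n\tau)^{-1/2}\epsilon^{-d/2}$. The choice $\epsilon=(n\tau)^{-1/(d+4)}$ completes the proof. \qed

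\subsection{Proof of Theorem~\ref{hilbert}}

Let $e\in\M$ be a unit vector and put $g:=\langle e,m_\oplus(\cdot)\rangle$. The condition S with $y=m_\oplus(\mx)\pm e$ gives vectors $\mv,\mv'$ of norm at most $L$ such that
\[
\mv^\top(\mz-\mx)\le g(\mz)-g(\mx)\le\mv'^\top(\mz-\mx),\quad\mz\in\T^d.
\]
Letting $\mz\to\mx$ shows that $\mv$ and $\mv'$ have the same tangential part. Since $1-\cos\theta_\ell=\|\mz_\ell-\mx_\ell\|^2/2$, \eqref{tn} yields
\begin{align}\label{twosided}
|g(\mz)-g(\mx)-\mv^\top(\mz-\mx)|\le L\|\mz-\mx\|^2 .
\end{align}

Partition $\T^d$ into at most $C_dh^{-d}$ cells of diameter at most $h:=n^{-1/(d+4)}$. Fix $t$. Let $J$ be the set of times $1\le i<t$ whose predictors lie in the cell of $\mX^{(t)}$, and let $n_c$ be the number of times in $\{1,\dots,n\}$ that belong to this cell. Put $\psi_i:=(1,\mX^{(i)\top})^\top$ and
\[
\Sigma_t:=\mathbf I+\sum_{i\in J\cup\{t\}}\psi_i\psi_i^\top,\qquad q_t:=\psi_t^\top\Sigma_t^{-1}\psi_t<1 .
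\]
Define $w_i:=\psi_i^\top\Sigma_t^{-1}\psi_t$ for $i\in J$, $w_0:=1-\sum_{i\in J}w_i$ and $\tilde m_t:=\sum_{i\in J\cup\{0\}}w_iY^{(i)}$. Then $\sum_{i\in J}w_i^2\le q_t$, and the vector
\[
\psi_t-\sum_{i\in J}w_i\psi_i=\Sigma_t^{-1}\psi_t+q_t\psi_t
\]
has squared norm at most $C_dq_t$. Its first coordinate is $w_0$. Hence both $|w_0|$ and $\|\sum_{i\in J\cup\{0\}}w_i(\mX^{(i)}-\mX^{(t)})\|$ are at most $C_d\sqrt{q_t}$.

The variance of $\tilde m_t$ is therefore at most $C_dL^2q_t$. By \eqref{twosided} and the Cauchy--Schwarz inequality, its bias has norm at most $C_dL\sqrt{q_t}\,(1+h^2\sqrt{n_c})$. Moreover,
\[
q_t\le-\log(1-q_t)=\log\det\Sigma_t-\log\det(\Sigma_t-\psi_t\psi_t^\top).
\]
The right side telescopes within a cell, so the $q_t$ of one cell sum to at most $C_d\log n$. Summing over the cells gives $nR_n(\tilde m)\le C_dL^2(h^{-d}+nh^4)\log n$. \qed

\section{Proofs of Theorem~\ref{lower} and Corollary~\ref{cor}}\label{appB}

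\subsection{Lemmas for proof of Theorem~\ref{lower}}

Let $\varphi_1,\dots,\varphi_K$ be affine functions on a Euclidean space $\V$, with gradients $\bn_j$. Assume that $\bn_i^\top\bn_j\ge0$ for all $i,j$, and that some unit vector $\mathbf e$ satisfies $\bn_j^\top\mathbf e=1$ for all $j$. For two elements $(\bp,\omega)$ and $(\bp',\omega')$ of $\V\times\{0,1\}^K$, call a path in $\V$ from $\bp$ to $\bp'$ \emph{admissible} if it meets $\{\varphi_j\le0\}$ for every $j$ with $\omega_j\ne\omega_j'$. Let $D$ be the infimum of the lengths of admissible paths. Concatenation shows that $D$ is a pseudometric. Let $\mathbb B$ be the associated metric space, and let $[\bp,\omega]$ be the class of $(\bp,\omega)$. Three properties follow directly from the definition.
\begin{itemize}
\item[(B1)] For each $\omega$, the map $\bp\mapsto[\bp,\omega]$ is an isometric embedding of $\V$.
\item[(B2)] If $\varphi_j(\bp)\le0$, then $[\bp,\omega]$ does not depend on $\omega_j$.
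\item[(B3)] If $\omega_j\ne\omega_j'$, then $D([\bp,\omega],[\bp,\omega'])\ge2\varphi_j(\bp)/\|\bn_j\|$.
\end{itemize}
For $\epsilon>0$, let $\mathbb B_\epsilon$ be $\V\times\R^K$ with the Riemannian metric
\[
\|\mathrm d\bp\|^2+\sum_{j=1}^Ke^{2\varphi_j(\bp)/\epsilon}\,\mathrm d\omega_j^2,
\]
and let $D_\epsilon$ be its distance.

\begin{lemma}\label{branch}
Each $\mathbb B_\epsilon$ is a homogeneous Hadamard manifold, and $D_\epsilon\to D$ pointwise on pairs from $\V\times\{0,1\}^K$ as $\epsilon\to0$. The space $\mathbb B$ is a Hadamard space whose closed balls are compact.
\end{lemma}

\begin{proof}
The maps $(\bp,\omega)\mapsto\big(\bp+\mathbf b,(e^{-\bn_j^\top\mathbf b/\epsilon}\omega_j+c_j)_j\big)$ are isometries of $\mathbb B_\epsilon$ and act transitively. So $\mathbb B_\epsilon$ is homogeneous, and hence complete. Use the orthonormal coframe formed by the $\mathrm dp_a$ and the forms $\vartheta^j:=e^{\varphi_j/\epsilon}\mathrm d\omega_j$. Up to antisymmetry, the nonzero connection forms are $\epsilon^{-1}n_{ja}\vartheta^j$, and the nonzero curvature forms are
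\[
\Omega^j{}_a=-\epsilon^{-2}n_{ja}\,\vartheta^j\wedge(\bn_j^\top\mathrm d\bp),\qquad
\Omega^i{}_j=-\epsilon^{-2}(\bn_i^\top\bn_j)\,\vartheta^i\wedge\vartheta^j .
\]
These are instances of the warped product formulas of \citet{BO}. For orthonormal tangent vectors with components $(\bm\xi,\bm\alpha)$ and $(\bm\xi',\bm\alpha')$, the sectional curvature is therefore
\[
-\epsilon^{-2}\Big[\sum_j\big(\alpha_j\bn_j^\top\bm\xi'-\alpha_j'\bn_j^\top\bm\xi\big)^2+\sum_{i<j}(\bn_i^\top\bn_j)(\alpha_i\alpha_j'-\alpha_j\alpha_i')^2\Big]\le0 .
\]
Since $\mathbb B_\epsilon$ is simply connected, it is a Hadamard manifold.

Now fix two elements of $\V\times\{0,1\}^K$. A shortest admissible path exists, because it suffices to consider polygons with at most $K$ interior vertices. For each $j$ with $\omega_j\ne\omega_j'$, modify this path at a point where $\varphi_j\le0$: move by $-\sqrt\epsilon\,\mathbf e$, change $\omega_j$, and move back. This gives
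\[
D_\epsilon\le D+K\big(2\sqrt\epsilon+e^{-1/\sqrt\epsilon}\big).
\]
In particular, $D_\epsilon\le\Lambda:=D+1$ for small $\epsilon$. Along a minimizing geodesic of $\mathbb B_\epsilon$, each $j$ with $\omega_j\ne\omega'_j$ satisfies $\int e^{\varphi_j/\epsilon}|\mathrm d\omega_j|\le\Lambda$. Hence the geodesic has a point where $\varphi_j\le\epsilon\log\Lambda$. Its projection to $\V$ becomes admissible after at most $K$ detours in the direction $-\mathbf e$, so $D\le D_\epsilon+2K\epsilon\log\Lambda$. Thus $D_\epsilon\to D$.

By (B1), $\mathbb B$ is a finite union of copies of $\V$. So its closed balls are compact and it is complete. It also has midpoints. Indeed, take the midpoint of a shortest admissible path, and give it the label $\omega_j'$ if the first half meets $\{\varphi_j\le0\}$ and the label $\omega_j$ otherwise. Both halves are then admissible.

It remains to verify \eqref{CN}. Given $y_0$ and $y_1$, let $\Psi(y)$ be the square root of the right side of \eqref{CN}. In a Hadamard space, \eqref{CN} and the triangle inequality show that the distance between any $y$ and $y'$ is at most $\Psi(y)+\Psi(y')$. This inequality involves only the distances among $y_0,y_1,y,y'$, so it passes from $D_\epsilon$ to $D$. Take $y'$ to be a midpoint of $y_0$ and $y_1$ in $\mathbb B$. Then $\Psi(y')=0$, and \eqref{CN} follows.
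\end{proof}

We turn this geometry into a statistical bound. Let $\mx^0,\dots,\mx^K$ be distinct points of $\T^d$, called \emph{sites}, and suppose that every predictor is a site. Let $\bu^1,\dots,\bu^K\in\R^{2d}$ be unit vectors, let $\delta\in(0,1]$, and let $Q\le\delta^{-2}$ be a positive even integer. Call a time $t$ \emph{hard} if, for some $j\ge1$,
\begin{itemize}
\item $\mX^{(t)}=\mx^j$, and at most $Q/2$ indices $i\in I_t$ have $\mX^{(i)}=\mx^j$;
\item every other $i\in I_t$ satisfies $(\bu^j)^\top(\mx^j-\mX^{(i)})\ge\delta$.
\end{itemize}

\begin{lemma}\label{hard}
There are a space $\M$ and a finite family of models satisfying the conditions V and S, of the type in Theorem~\ref{lower}-(i), with the following property. For every procedure and every hard time $t$, the average of $\E[\dm^2(\tilde m_t,m_\oplus(\mX^{(t)}))]$ over the family is at least $L^2\delta^2/24$.
\end{lemma}

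\begin{proof}
By scaling the metric, we may take $L=1$. Let $\V:=\R^{2d}\times\R^K\times\R$ and
\[
\varphi_j(\mz,\mathbf s,s_0):=(\bu^j)^\top(\mz-\mx^j)+\delta/2+s_j+s_0 .
\]
Then $\|\bn_j\|=\sqrt3$ and $\bn_i^\top\bn_j\ge(\bu^i)^\top\bu^j+1\ge0$. The last coordinate vector serves as $\mathbf e$. Give $\mathbb B^Q$ the squared distance $Q^{-1}\sum_{k=1}^QD^2(y_k,y_k')$, which makes it a Hadamard space.

The models are indexed by arrays $\omega=(\omega_{jk})\in\{0,1\}^{K\times Q}$, with columns $\omega_{\cdot k}$. By (B1), the points $([\bp_k,\omega_{\cdot k}])_{k\le Q}$ with $\bp_k\in\V$ form a flat $\F_\omega$. Under the model $\omega$, the response at $\mz$ is the point of $\F_\omega$ with the following coordinates. If $\mz\notin\{\mx^1,\dots,\mx^K\}$, then $\bp_k=(\mz,\mathbf 0,0)$ for all $k$. If $\mz=\mx^j$ with $j\ge1$, draw $U$ uniformly from $\{1,\dots,Q\}$ and put
\begin{align}\label{noise}
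\bp_k=\big(\mx^j,\ \delta(Q\mathbf 1\{U=k\}-1)\,\mathbf e_j,\ 0\big),
\end{align}
where $\mathbf e_j$ is the $j$-th basis vector of $\R^K$.

The mean $\bar m(\mz)$ in $\F_\omega$ has coordinates $\bp_k=(\mz,\mathbf 0,0)$, so it is affine and $1$-Lipschitz. The noise has squared norm at most $\delta^2(Q-1)\le1$. Hence the condition V holds, and so does the condition S by Proposition~\ref{prop}-(ii). By (B2), the point $o$ with coordinates $\bp_k=(\mathbf 0,\mathbf 0,-\sqrt d-1)$ lies in every $\F_\omega$. All responses and their means are within $3\sqrt d$ of $o$. Let $\M$ be the closed ball of this radius about $o$. It is compact and convex, and both conditions persist on it.

Let $\omega$ be uniformly distributed, and let $t$ be hard with $\mX^{(t)}=\mx^j$. Condition on the variables $U$ of all observations. At least $Q/2$ values of $k$ are not drawn by any available observation at $\mx^j$. Fix such a $k$. Then
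\begin{align}\label{hidden}
\varphi_j(\bp_k)\le-\delta/2\quad\text{for every available response}.
\end{align}
At the site $\mx^j$, this follows from \eqref{noise}. At the other sites $s_j=s_0=0$, and it follows from the definition of a hard time. By (B2), the available data do not depend on $\omega_{jk}$.

On the other hand, $\varphi_j(\mx^j,\mathbf 0,0)=\delta/2$. Given all other entries of $\omega$, (B3) shows that the two possible values of the $k$-th component of $m_\oplus(\mx^j)$ are at least $\delta/\sqrt3$ apart. The $k$-th component of $\tilde m_t$ thus has conditional mean squared error at least $\delta^2/12$. Averaging over $k$ gives $\delta^2/24$.
\end{proof}

\begin{lemma}\label{smooth}
Lemma~\ref{hard} also holds with a space and a family of the type in Theorem~\ref{lower}-(ii), and with $256$ in place of $24$.
\end{lemma}

\begin{proof}
We construct models with $L=2$ and lower bound $\delta^2/64$; scaling then gives the claim. Keep the notation of the previous proof, and let $\M:=\mathbb B_\epsilon^Q$ with the same normalization. The set $\F_\omega$ of points $(\bp_k,\omega_{\cdot k})_{k\le Q}$ is again a flat, since the projection of $\mathbb B_\epsilon$ to $\V$ does not increase lengths. For $0\le j\le K$, let $\nu_j$ be the law on $\F_\omega$ prescribed above at the site $\mx^j$.

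Obtain $\nu_j'$ from $\nu_j$ as follows. For every pair $(i,k)$ with $\varphi_i(\bp_k)\le-\delta/2$, add an independent uniform variable on $[-1/\epsilon,1/\epsilon]$ to the coordinate $\omega_{ik}$. This moves each point by at most
\[
\eta:=K\epsilon^{-1}e^{-\delta/(2\epsilon)},
\]
which tends to zero with $\epsilon$.

Let $\gamma:=1/(4n+4)$. Independently of $\epsilon$, choose infinitely differentiable functions $\chi_j:\T^d\to[0,1-\gamma]$ with $\chi_j(\mx^j)=1-\gamma$, whose supports are disjoint and lie within distance $\gamma$ of the respective sites. On the support of $\chi_j$, let $P_\mz$ be the mixture of $\nu_j'$, with weight $\chi_j(\mz)$, and the point mass at
\[
\bar m(\mx^j)+\frac{\bar m(\mz)-\bar m(\mx^j)}{1-\chi_j(\mz)}\in\F_\omega .
\]
Elsewhere, let $P_\mz$ be the point mass at $\bar m(\mz)$. With $\nu_j$ in place of $\nu'_j$, the mixture would lie on $\F_\omega$ and have mean $\bar m(\mz)$. The mixture is supported within $1+\eta$ of $\bar m(\mx^j)$. So the responses are bounded, and the condition V holds with $L=2$ for small $\epsilon$.

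The reflection $\omega'\mapsto2\omega-\omega'$ of the fiber coordinates is an isometry of $\M$. It preserves every $P_\mz$, and its fixed set is $\F_\omega$. Hence $m:=m_\oplus(\mx)\in\F_\omega$ for each $\mx$. On a Hadamard manifold, the inverse exponential map $\log_m$ is $1$-Lipschitz. On $\F_\omega$ it equals $w\mapsto w-m$. Therefore
\[
\int\log_m(w)\,P_\mz(\mathrm dw)=\bar m(\mz)-m+\sum_j\chi_j(\mz)\,\zeta_j,\qquad\|\zeta_j\|\le\eta,
\]
where $\zeta_j:=\int\log_m\mathrm d(\nu_j'-\nu_j)$ does not depend on $\mz$. The left side vanishes at $\mz=\mx$, because $m$ is the Fr\'echet mean of $P_\mx$. It follows that $\dm(m,\bar m(\mx))\le\eta$. Using $\dm(w,y)\ge\|\log_mw-\log_my\|$, we also get
\[
M_\oplus(\mz,y)-M_\oplus(\mz,m)\ge\dm^2(y,m)-2\Big\langle\log_my,\ \bar m(\mz)-\bar m(\mx)+\sum_j\big(\chi_j(\mz)-\chi_j(\mx)\big)\zeta_j\Big\rangle .
\]
By Lemma~\ref{support} applied to $\pm\chi_j$, the condition S holds with $L=1+O(\eta)$, and hence with $L=2$ for small $\epsilon$.

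Fix a hard time at $\mx^j$. Draw the variables $U$ independently of the choices of mixture component, and condition on them. Fix $k$ as in the previous proof, together with all entries of $\omega$ other than $\omega_{jk}$. By \eqref{hidden}, changing $\omega_{jk}$ changes the law of each available response by at most $\gamma+\epsilon/2$ in total variation. For small $\epsilon$, the two laws of the data are then within $1/2$ in total variation.

Since $D_\epsilon\to D$ and $\eta\to0$, the two values of the $k$-th component of $m_\oplus(\mx^j)$ are at least $\delta/2$ apart for small $\epsilon$. There are finitely many $\omega$, $j$ and $k$, so one $\epsilon$ works for all of them. Integrating the two squared errors against the common part of the two laws gives an average error of at least $\frac12\cdot\frac14(\delta/2)^2=\delta^2/32$ in this component. At least half of the components qualify, which gives $\delta^2/64$.
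\end{proof}

It remains to find sequences with many hard times. Let $1\le A\le N$ be integers, and put
\[
B:=\lfloor N^2/A^2\rfloor,\qquad\delta:=\frac1{3\sqrt d\,N^2},\qquad Q:=2N^4\le\delta^{-2}.
\]
Let $\mx^0$ have all angles equal to zero. The other sites are indexed by $j=(b,a,\mathbf g)$, where $1\le b\le B$, $0\le a<A$ and $\mathbf g\in\{0,\dots,N-1\}^{d-1}$. We call $b$ the \emph{round} of the site. Let $\mx^j$ and $\sqrt d\,\bu^j$ be the points of $\T^d$ with angles
\[
\Big(\frac\pi A\Big(a+\frac b{4B}\Big),\ \frac{2\pi\mathbf g}N\Big)\qquad\text{and}\qquad\Big(\frac\pi A\Big(a+\frac12\Big),\ \frac{2\pi\mathbf g}N\Big),
\]
respectively. Thus the first angle consists of $A$ fronts, each advancing by one step per round.

\begin{lemma}\label{sites}
If $\mx\ne\mx^j$ is either $\mx^0$ or a site whose round is at most that of $\mx^j$, then $(\bu^j)^\top(\mx^j-\mx)\ge\delta$.
\end{lemma}

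\begin{proof}
The number $\sqrt d\,(\bu^j)^\top\mx$ is the sum of the cosines of the $d$ angular differences between $\sqrt d\,\bu^j$ and $\mx$. For $\mx^j$, the last $d-1$ cosines equal one, and the first difference is
\[
\alpha:=\frac\pi A\Big(\frac12-\frac b{4B}\Big)\in\Big[\frac\pi{4A},\ \frac\pi{2A}-\frac\pi{4AB}\Big].
\]
Suppose that $\mx$ has a different first angle. If it is an earlier site of the same front, its first difference is at least $\alpha+\pi/(4AB)$. Otherwise, its first difference is at least $\pi/(2A)\ge\alpha+\pi/(4AB)$. In both cases, the first cosine is smaller by at least
\[
\frac\pi{4AB}\sin\frac\pi{4A}\ge\frac\pi{8A^2B}\ge\frac1{3N^2}.
\]
If $\mx$ has the same first angle, then $N\ge2$ and another cosine is smaller by at least $1-\cos(2\pi/N)\ge8/N^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{lower}}

Given an integer $q\ge1$, list the sites other than $\mx^0$ in order of increasing round, and repeat each one $q$ times in a row. Each round occupies $qAN^{d-1}$ times. The length $n_0$ of the list satisfies
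\[
\frac{qN^{d+1}}{2A}\le n_0=qABN^{d-1}\le\frac{qN^{d+1}}A .
\]
When $n_0\le n$, use this list as the last $n_0$ predictors, and let all earlier predictors equal $\mx^0$. By Lemmas~\ref{hard} and~\ref{smooth}, it suffices to choose $N$, $A$ and $q$ so that $N^{-4}$ times the fraction of hard times is at least $c_dr_n(\tau)$.

First, let $\tau\ge0$. We take $q=N^4=Q/2$. By Lemma~\ref{sites}, a time $t$ in the list is hard if $I_t$ contains no time from a later round. Let $N_1$ be the least positive integer with $N_1^{d+5}\ge n$ and $N_1^{2d+8}\ge2n\tau$. Then $N_1^{-4}\ge c_dr_n(\tau)$.

If $N_1^{d+4}\le n$, take $N=N_1$ and $A=\lceil N^{d+5}/n\rceil\le N$. Then $n/4\le n_0\le n$, and each round has length
\[
AN^{d+3}\ge N^{2d+8}/n\ge2\tau .
\]
So at least half of the times in each round are hard, and there are at least $n/8$ hard times. If $N_1^{d+4}>n$, take $N=A=\lfloor n^{1/(d+4)}\rfloor<N_1$. There is a single round, and all of its $n_0=N^{d+4}\in[2^{-d-4}n,n]$ times are hard. This proves the theorem for $\tau\ge0$.

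Now let $\tau=-H<0$. The construction for $\tau=0$ still gives the bound $c_dL^2n^{-4/(d+5)}$, since fewer responses are available. For the other term of $r_n(\tau)$, take $A=1$ and $q=H$. Let $N=1$ if $d\le3$, and $N=\lfloor(n/H)^{1/(d+1)}\rfloor$ if $d>3$. Then $n_0=HN^{d+1}\le n$. At each time in the list, no observation at the current site or at a later site is available, so all $n_0$ times are hard. Finally,
\[
N^{-4}\,n_0/n=N^{d-3}H/n\ge c_d(H/n)^{\min\{1,\,4/(d+1)\}}.
\]
Using the construction for the larger of the two terms completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor}}

For each pair $(n,\tau)$, take the ball in Theorem~\ref{lower}-(i), with $L\sqrt{a_n}$ in place of $L$. Glue all these balls at their centers. The result is compact, because only finitely many radii exceed any positive number. It is a Hadamard space by Reshetnyak's gluing theorem \citep[Theorem II.11.1]{BH}, since any geodesic triangle lies in at most three of the balls.

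The models attached to $(n,\tau)$ still satisfy the conditions V and S. For the latter, apply Proposition~\ref{prop}-(ii) in the space obtained by gluing the larger Hadamard spaces at the same points, and then restrict to the union of the balls. The map that fixes the ball of $(n,\tau)$ and collapses all other balls to the center is $1$-Lipschitz. Composing a procedure with this map does not increase its risk under these models, so Theorem~\ref{lower} applies. \qed

\begin{thebibliography}{99}
\bibitem[Abadie et al.(2010)]{ADH} Abadie, A., Diamond, A. and Hainmueller, J. (2010). Synthetic control methods for comparative case studies. {\it Journal of the American Statistical Association}, \textbf{105}, 493-505.
\bibitem[Artstein et al.(2004)]{AMST} Artstein, S., Milman, V., Szarek, S. and Tomczak-Jaegermann, N. (2004). On convexified packing and entropy duality. {\it Geometric and Functional Analysis}, \textbf{14}, 1134-1141.
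\bibitem[Azencott and Wilson(1976)]{AW} Azencott, R. and Wilson, E. N. (1976). Homogeneous manifolds with negative curvature. I. {\it Transactions of the American Mathematical Society}, \textbf{215}, 323-362.
\bibitem[Azoury and Warmuth(2001)]{AzW} Azoury, K. S. and Warmuth, M. K. (2001). Relative loss bounds for on-line density estimation with the exponential family of distributions. {\it Machine Learning}, \textbf{43}, 211-246.
\bibitem[Billera et al.(2001)]{BHV} Billera, L. J., Holmes, S. P. and Vogtmann, K. (2001). Geometry of the space of phylogenetic trees. {\it Advances in Applied Mathematics}, \textbf{27}, 733-767.
\bibitem[Bishop and O'Neill(1969)]{BO} Bishop, R. L. and O'Neill, B. (1969). Manifolds of negative curvature. {\it Transactions of the American Mathematical Society}, \textbf{145}, 1-49.
\bibitem[Bousquet and Elisseeff(2002)]{BE} Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. {\it Journal of Machine Learning Research}, \textbf{2}, 499-526.
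\bibitem[Bridson and Haefliger(1999)]{BH} Bridson, M. R. and Haefliger, A. (1999). {\it Metric Spaces of Non-Positive Curvature}. Springer.
\bibitem[Bronshtein and Ivanov(1975)]{BI} Bronshtein, E. M. and Ivanov, L. D. (1975). The approximation of convex sets by polyhedra. {\it Siberian Mathematical Journal}, \textbf{16}, 852-853.
\bibitem[Brunel and Serres(2025)]{BS} Brunel, V.-E. and Serres, J. (2025). Finite sample bounds for barycenter estimation in geodesic spaces. {\it arXiv:2502.14069}.
\bibitem[Dudley(1974)]{Dudley} Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. {\it Journal of Approximation Theory}, \textbf{10}, 227-236.
\bibitem[Escande(2023)]{Esc} Escande, P. (2023). On the concentration of the minimizers of empirical risks. {\it arXiv:2304.00809}.
\bibitem[Hall et al.(1999)]{HWY} Hall, P., Wolff, R. C. L. and Yao, Q. (1999). Methods for estimating a conditional distribution function. {\it Journal of the American Statistical Association}, \textbf{94}, 154-163.
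\bibitem[Hamilton and Moitra(2021)]{HM} Hamilton, L. and Moitra, A. (2021). A no-go theorem for robust acceleration in the hyperbolic plane. {\it Advances in Neural Information Processing Systems}, \textbf{34}.
\bibitem[Heintze(1974)]{Heintze} Heintze, E. (1974). On homogeneous manifolds of negative curvature. {\it Mathematische Annalen}, \textbf{211}, 23-34.
\bibitem[Im and Jeon(2026a)]{IJa} Im, C. J. and Jeon, J. M. (2026a). Local Fr\'echet regression with toroidal predictors. {\it arXiv:2602.20572}.
\bibitem[Im and Jeon(2026b)]{IJb} Im, C. J. and Jeon, J. M. (2026b). Local Fr\'echet regression with Riemannian predictors. {\it arXiv:2607.24293}.
\bibitem[Im and Kurisu(2026)]{IK} Im, C. J. and Kurisu, D. (2026). Robust local Fr\'echet regression: Nonasymptotic theory and minimax optimality. {\it arXiv:2610.23757}.
\bibitem[Paris(2020)]{Paris} Paris, Q. (2020). The exponentially weighted average forecaster in geodesic spaces of non-positive curvature. {\it arXiv:2002.00852}.
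\bibitem[Petersen and M\"uller(2019)]{PM} Petersen, A. and M\"uller, H.-G. (2019). Fr\'echet regression for random objects with Euclidean predictors. {\it Annals of Statistics}, \textbf{47}, 691-719.
\bibitem[Rakhlin and Sridharan(2014)]{RS} Rakhlin, A. and Sridharan, K. (2014). Online non-parametric regression. {\it Proceedings of the 27th Conference on Learning Theory}, 1232-1264.
\bibitem[Russo and Van Roy(2013)]{RVR} Russo, D. and Van Roy, B. (2013). Eluder dimension and the sample complexity of optimistic exploration. {\it Advances in Neural Information Processing Systems}, \textbf{26}.
\bibitem[Sch\"otz(2022)]{S22} Sch\"otz, C. (2022). Nonparametric regression in nonstandard spaces. {\it Electronic Journal of Statistics}, \textbf{16}, 4679-4741.
\bibitem[Sch\"otz(2026)]{S26} Sch\"otz, C. (2026). Weighted power Fr\'echet means in metric spaces with curvature bounded above. {\it arXiv:2610.00501}.
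\bibitem[Stone(1982)]{Stone} Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. {\it Annals of Statistics}, \textbf{10}, 1040-1053.
\bibitem[Sturm(2003)]{Sturm} Sturm, K.-T. (2003). Probability measures on metric spaces of nonpositive curvature. {\it Contemporary Mathematics}, \textbf{338}, 357-390.
\bibitem[Vovk(2001)]{Vovk} Vovk, V. (2001). Competitive on-line statistics. {\it International Statistical Review}, \textbf{69}, 213-248.
\bibitem[Zubizarreta(2015)]{Zub} Zubizarreta, J. R. (2015). Stable weights that balance covariates for estimation with incomplete outcome data. {\it Journal of the American Statistical Association}, \textbf{110}, 910-922.
\end{thebibliography}

\end{document}
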